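# Which Price Instruments Are Monotone? Dynamic Microfoundations for Price-Exposure Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A price-exposure estimand is a convex average of regional effects when all regional first stages have the same sign. This paper asks which instruments obtain that sign from optimization alone. Regions are risk-neutral price takers with a known discount factor and an otherwise arbitrary dynamic technology. For Gaussian prices and a finite horizon, I give a complete answer among linear instruments. Impulse responses of output are consistent with optimization if and only if one matrix is positive semidefinite. As a result, an instrument has a nonnegative first stage in every economy if and only if it has one for every single project with quadratic cost. For panels of any length from stationary economies facing a positively autocorrelated AR(1) or random-walk price, only one weighting of response horizons works, up to scale. Two-way fixed effects and first differences do not use it, and both can reverse the sign of the effect. I construct the instrument that does. It satisfies a local average treatment effect theorem with nonlinear dynamic outcomes, under an exclusion restriction, a no-ties condition, and the requirement that its shocks do not move other prices.

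## 1 Introduction

Many studies of mining, oil and cash crops instrument the output of region $i$ with

$$Z_{it}=A_i\times w_t,$$

where $A_i$ is a fixed exposure and $w_t$ is built from a world price. The researcher may use the price level, its deviation from the sample mean, its change or its innovation. The choice is usually made for statistical convenience.

Moreno-Louzada, Figueira and Picchetti (2025), hereafter MFP, show that the two-stage least squares (2SLS) estimand weights each region by its first stage. They derive a condition for positive weights in a static labor model, and they leave capital adjustment and migration for future work.

These margins matter because commodity supply is dynamic. After a price increase, a rancher may sell fewer animals today and a fishery may land fewer fish in the long run. Signing the first stage in one more parametric model would not help a researcher who does not know the model. I therefore ask which instruments have a nonnegative first stage under *every* technology, and I call them *monotone*. Throughout, regions take world prices as given and maximize an expected surplus that is linear in commodity revenue. They discount revenue with a known factor $\delta\in(0,1)$.

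The first contribution is a dynamic law of supply with a converse. For nondegenerate Gaussian prices over a finite horizon, Theorem 1 describes all impulse responses of output that optimization can generate. It allows any number of commodities and any pattern of persistence and co-movement. The responses of an arbitrary economy, however nonlinear or nonconvex, are limits of the responses of a collection of simple projects with quadratic costs.

Second, I construct a monotone instrument for any square-integrable price process whose shocks do not move other prices. It discounts past price news by $\delta$. Suppose that prices affect outcomes only through local decisions, that ties between optimal plans do not affect outcomes, and that the panel covers the planning horizon. Then the estimand is a convex average of causal effects, with no functional form imposed on outcomes (Theorem 2).

Third, I characterize monotone instruments. In the Gaussian setting of Theorem 1, a linear instrument is monotone if and only if it passes a finite eigenvalue test (Theorem 3). Theorem 4 treats panels of any length from stationary economies. With an AR(1) price of persistence $\rho\in(0,1]$ and i.i.d. shocks of finite variance, a linear estimator in differences is monotone if and only if its weight on horizon $h$ is a nonnegative multiple of $(\delta\rho)^h$. Two-way fixed effects (TWFE), first differences, long differences and finite-horizon local projections all fail. For a random walk, the remedy is to regress $\Delta Y_{it}$ on $\Delta X_{it}$ with the instrument

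$$A_i\sum_{h\ge0}\delta^h\,\Delta P_{t-h}.$$

Finally, for linear price processes, I bound the damage from using the wrong discount factor in stationary economies that satisfy a curvature condition (Proposition 1). I also show that the estimator is $\sqrt T$-consistent for a convex average without stationarity, given bounded fourth moments and a relevant instrument (Theorem 5).

The analysis relates to work on the causal interpretation of instrumental variables (IV), including Imbens and Angrist (1994), Angrist, Graddy and Imbens (2000) and Blandhol et al. (2022). Heckman and Pinto (2018) connect monotonicity to revealed preference in static choice. In dynamic settings, Picchetti (2026) assumes a static and monotone first stage. Kolesár and Plagborg-Møller (2025) sign the weights on the effects of a shock, which leaves the sign of an endogenous treatment's response open. My instrument is recentered in the sense of Borusyak and Hull (2023). For a random walk, its estimand has the form of the present-value multiplier of Mountford and Uhlig (2009).

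The proofs draw on economic theory. With constant deterministic prices, discounted cumulative supply is known to obey the law of supply (Caputo, 1990; LaFrance and Barney, 1991). Dekel, Quah and Sinander (2022) sign responses at each horizon under complementarity. The use of deviations that preserve the distribution of reports comes from mechanism design (Rochet, 1987; Rahman, 2024; see also de Oliveira and Lamba, 2025). The inequality in Theorem 2(i) is a form of the average monotonicity condition for dynamic incentive compatibility (Pavan, Segal and Toikka, 2014; Eső and Szentes, 2017), and I do not claim it as new. The factorizations reverse the solution method of Hansen and Sargent (1980). To my knowledge, the characterizations of impulse responses and of instruments, and their consequences for IV, are new.

Section 1.1 gives examples and Section 2 sets out the model. Section 3 contains the results on causal interpretation, Section 4 treats estimation, and Section 5 concludes.

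### 1.1 Dynamic Supply in the Applied Literature

**Jarvis (1974) and Rosen (1987).** Cattle are both output and capital. A lasting price increase leads ranchers to build their herds, so current supply falls.

**Copes (1970) and Clark (1976).** A higher price of fish runs down the stock and can lower the steady-state catch. Here the long-run response is the negative one.

**Paish (1938).** Gold mines turn to lower-grade ore when the price rises, which can reduce the amount of metal produced.

**Anderson, Kellogg and Salant (2018).** Production from existing oil wells barely responds to prices, while drilling does. The first stage arrives with a delay.

## 2 Economic Model

**Shocks and prices.** Dates are $t=1,\dots,H$, with $H\le\infty$. The price shocks $e_1,e_2,\dots$ are independent of one another and of a process $\zeta=(\zeta_0,\zeta_1,\dots)$. This process holds everything else, such as initial conditions and local productivity, and may be arbitrarily dependent across regions and dates.

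Let $\mathcal F_t=\sigma(e_1,\dots,e_t,\zeta_0,\dots,\zeta_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and let $\|\cdot\|$ be the $L^2$ norm. The vector of world prices $P_t\in\mathbb R^S$ is $\mathcal F_t$-measurable and square integrable. Shocks and actions take values in Borel spaces.

**Technology.** I drop the region index when possible. A *plan* is a sequence of actions $a=(a_t)$ with $a_t$ measurable with respect to $\mathcal F_t$. Net output $X_t\in\mathbb R^S$ is a measurable function of $(a_1,\dots,a_t,\zeta_0,\dots,\zeta_t)$. All other costs and benefits are collected in a measurable function $U(a,\zeta)$, which equals $-\infty$ at infeasible actions. Neither function depends directly on $e$.

**Behavior.** A plan is *admissible* if $U(a,\zeta)$ is integrable and $\sum_t\delta^t(1+\|P_t\|)\|X_t\|<\infty$. An *economy* is a technology together with a plan that maximizes

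$$\Pi(a)=\mathbb E\Big[\sum_{t=1}^H\delta^tP_t'X_t+U(a,\zeta)\Big]\tag{1}$$

among admissible plans. No convexity, smoothness or Markov property is imposed. Sunk costs, depletion, storage and time to build are all allowed.

**Remark 1 (Local equilibrium).** Let a region contain price-taking firms and households with objectives of the form (1), who also trade labor and other local goods. Local payments cancel when their objectives are added, so an equilibrium maximizes (1) subject to local market clearing. This is the first welfare theorem, and it means that wage feedback is included. The sectoral labor demands of MFP arise in this way once prices and outputs are raised to the power $1-1/\sigma$, where $\sigma$ is their elasticity of substitution. Migration to an outside labor market is one more action. Sample regions that share a labor market must be treated as one region.

**Projects.** Let $H<\infty$, stack $P$ and $X$ in $\mathbb R^{SH}$, and let $D$ be block diagonal with blocks $\delta^tI_S$. A *project* is a date $u$ and a vector $v\in\mathbb R^{SH}$ with $v_t=0$ for $t<u$. At date $u$ the region picks a scale $I\in\mathbb R$, pays $I^2/2$ and receives the output stream $X=Iv$. The unique optimum is

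$$I=\mathbb E_u[v'DP].\tag{2}$$

**Assumption 1 (Gaussian prices).** *The horizon is finite and $P=\mu+\Psi e$. Here $e\sim N(0,I_{SH})$, $\mu$ is constant, and $\Psi$ is invertible and block lower triangular.*

Every nondegenerate Gaussian price law has this form. The *impulse response matrix* of an economy is $G=\mathbb E[Xe']$, which is block lower triangular. Define $M=\Psi'DG$, with blocks

$$M_{us}=\sum_t\delta^t\,\Psi_{tu}'G_{ts}.\tag{3}$$

This is the output response to the shock at date $s$, valued at the price response to the shock at date $u$. Let $\widehat M$ have blocks $M_{us}$ for $u\le s$ and $M_{su}'$ for $u>s$.

**Theorem 1 (Dynamic law of supply).** *Under Assumption 1, the following are equivalent for a block lower triangular matrix $G$.*

*(a) $G$ is the impulse response matrix of some economy.*

*(b) $\widehat M$ is symmetric and positive semidefinite.*

*(c) $G$ is a limit of impulse response matrices of economies made of $SH$ separate projects.*

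**Proof:** See Appendix A.

**Remark 2 (Random walk).** For one random-walk price with unit shocks, let $m_s=\sum_{t\ge s}\delta^tG_{ts}$. Then $\widehat M_{us}=m_{\max(u,s)}$, and (b) says $m_1\ge m_2\ge\dots\ge m_H\ge0$. Discounted output rises with a permanent price increase, and earlier news raises it by more. Optimization implies nothing else about $G$.

## 3 Potential Outcomes Framework and Causal Interpretation

There are $N$ regions. Each is an economy with its own technology and a fixed exposure $A_i\ge0$. The commodity of interest is $q$. Expectations average over both $e$ and $\zeta$. The finite-population setting of MFP corresponds to a nonrandom $\zeta$.

**Assumption 2 (Potential outcomes).** *(i) $Y_{it}$ is a measurable function of region $i$'s actions up to $t$ and of $\zeta_0,\dots,\zeta_t$, with $\sum_t\delta^t(1+\|P_t\|)\|Y_{it}\|<\infty$. (ii) Any two optimal plans give the same outcomes almost surely.*

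Part (i) is the exclusion restriction. Outcomes may depend nonlinearly on the history of output, employment and investment in every sector, but not directly on the price shocks. Part (ii) holds whenever the optimal plan is unique.

**Assumption 3 (Focal shocks).** *The prices of commodities other than $q$ are functions of $\zeta$ alone.*

The price of $q$ may depend on $\zeta$ too, so prices can co-move. Corollary 1 shows why a restriction of this kind is needed.

### 3.1 IV Estimands

Suppose first that $H$ is finite and that all dates are observed. For a square-integrable instrument $(w_t)$ with mean zero, define

$$\pi_i=\sum_t\mathbb E[w_tX_{iqt}],\qquad \beta^{2SLS}=\frac{\sum_iA_i\sum_t\mathbb E[w_tY_{it}]}{\sum_iA_i\pi_i}.$$

Denominators of estimands are assumed nonzero throughout. The instrument is *monotone* if $\pi_i\ge0$ in every economy.

Monotonicity is needed even in the simplest outcome model. If $Y_{it}=\beta_iX_{iqt}+\eta_{it}$ with $\eta_{it}$ nonrandom, then $\beta^{2SLS}=\sum_iA_i\pi_i\beta_i/\sum_iA_i\pi_i$. If $\pi_i$ can take both signs, the estimand can be negative although every $\beta_i$ and the pooled first stage are positive.

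Let $e_s^*$ be an independent copy of $e_s$. A superscript $(s)$ denotes the value a variable would take if $e_s$ were replaced by $e_s^*$, with all other shocks unchanged. The *discounted instrument* is

$$w_t^\star=\sum_{s=1}^t\delta^{t-s}\,\mathbb E\big[P_{qt}-P_{qt}^{(s)}\,\big|\,e,\zeta\big].\tag{4}$$

For an AR(1) price with innovations $e_t$, this gives $w^\star_t=\delta\rho\,w^\star_{t-1}+e_t$. For a geometric random walk $P_{qt}=P_{q,t-1}e_t$ with $\mathbb Ee_t=1$, it gives $w^\star_t=P_{qt}\sum_{s\le t}\delta^{t-s}(1-P_{q,s-1}/P_{qs})$.

Define the responses of output and outcomes to the change in the shock:

$$\omega_{is}=\tfrac12\,\mathbb E\Big[\sum_{t\ge s}\delta^{t-s}\big(P_{qt}-P_{qt}^{(s)}\big)\big(X_{iqt}-X_{iqt}^{(s)}\big)\,\Big|\,\mathcal F_s,e_s^*\Big],$$

$$\nu_{is}=\tfrac12\,\mathbb E\Big[\sum_{t\ge s}\delta^{t-s}\big(P_{qt}-P_{qt}^{(s)}\big)\big(Y_{it}-Y_{it}^{(s)}\big)\,\Big|\,\mathcal F_s,e_s^*\Big].$$

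The effect per unit of output is $\tau_{is}=\nu_{is}/\omega_{is}$, with $\tau_{is}=0$ when $\omega_{is}=0$.

**Theorem 2 (Local average effects).** *Let $H\le\infty$ and suppose Assumption 3 holds.*

*(i) In every economy, $\omega_{is}\ge0$ almost surely. If $H<\infty$, then $w^\star$ is monotone.*

*(ii) Under Assumption 2, $\nu_{is}=\omega_{is}\tau_{is}$ almost surely. If also $H<\infty$, the estimand based on $w^\star$ is*

$$\beta^{2SLS}=\frac{\sum_i\sum_sA_i\,\mathbb E[\omega_{is}\tau_{is}]}{\sum_i\sum_sA_i\,\mathbb E[\omega_{is}]}.$$

**Proof:** See Appendix B.

Part (i) rules out defiers at every date and almost every history. Part (ii) says that a region whose discounted output does not respond has no outcome response either. Both follow from optimization.

**Remark 3 (Interpretation of $\tau_{is}$).** Let the price be linear in a scalar shock, with response $\psi_h$ at horizon $h$. Put $Q=\mathbb E_s\sum_h\delta^h\psi_hX_{iq,s+h}$, and define $Q_Y$ in the same way from outcomes. For a random walk these are present values. Whenever $\omega_{is}>0$,

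$$\tau_{is}=\frac{Q_Y-Q_Y^{(s)}}{Q-Q^{(s)}}.$$

The shock enters the objective only through the term $\delta^se_sQ$, so the region chooses the best plan among those that deliver its value of $Q$. Thus $\tau_{is}$ is the effect of changing $Q$ when all other margins adjust optimally. It is a total effect, and it includes the displacement of other sectors discussed by MFP.

If $Y_{it}=\beta_iX_{iqt}+\eta_{it}$, this ratio is $\beta_i$. If outcomes follow a finite distributed lag with coefficients $\beta_{i\ell}$, and $\psi_h=\rho^h$ and $H=\infty$, it is $\sum_\ell(\delta\rho)^\ell\beta_{i\ell}$ for every technology.

### 3.2 The Set of Monotone Instruments

I now drop Assumption 3 and allow an instrument for each commodity. A *linear instrument* is $w=We$ for any $SH\times SH$ matrix $W$, and its first stage is $\mathbb E[w'X]$. It may use future prices, as the within transformation does. An instrument for $X_q$ alone has zero rows for the other commodities.

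**Theorem 3 (Characterization).** *Under Assumption 1, a linear instrument is monotone if and only if*

$$\operatorname{Cov}\big(\mathbb E_u[v'w],\ \mathbb E_u[v'DP]\big)\ge0\quad\text{for every project }(u,v).\tag{5}$$

**Proof:** See Appendix B.

Condition (5) is easy to check. At each date, form the cross-covariance matrix between forecasts of the remaining instruments and forecasts of the remaining discounted prices. Its symmetric part must be positive semidefinite. No data on regions are needed.

**Corollary 1 (Persistence and co-movement).** *Suppose Assumption 1 holds with $P_t=\bar\mu+\Phi P_{t-1}+\Lambda e_t$ and $P_0$ constant. A linear instrument is monotone if and only if*

$$\mathbb E_tw_{t+1}=\delta\Phi\,\mathbb E_tw_t\quad(t<H)\tag{6}$$

*and $\operatorname{Cov}(w_t,P_t)$ has a positive semidefinite symmetric part for every $t$.*

**Proof:** See Appendix B.

For an instrument for $X_q$ alone, the second condition requires zero correlation with every other current price. The first requires $\Phi_{kq}\mathbb E_tw_{qt}=0$ for all $k\ne q$ and $t<H$. So if the focal price helps to forecast another price, no monotone linear instrument for $X_q$ has any first stage before the terminal date.

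For a single random-walk price, the within instrument $P_t-\bar P$ satisfies (6) with $\delta=1$. First differences satisfy it with $\delta=0$. The two standard specifications therefore suit producers who do not discount and producers who ignore the future.

**Remark 4 (Log prices).** Condition (5) is necessary for any price law and any instrument. Consider the centered log price used by MFP, under a geometric random walk with mean-one shocks. Take the project that gives up one unit at $u$ and returns $g$ units at $u+1$. Its first stage is $\delta^u(\delta g-1)(g-1)\operatorname{Cov}(\log P_{qu},P_{qu})$, which is negative for $1<g<1/\delta$.

### 3.3 Two-Way Fixed Effects Estimands and Short Panels

Most panels end before the economy does. If $w_H=0$ and $\Phi$ is invertible, backward induction in (6) gives $\mathbb E_tw_t=0$ at all dates. The reason is that producers can move output beyond the end of the sample. There are two ways forward. This section assumes stationary responses and allows any panel length. Section 4 uses a long panel instead.

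**Assumption 4 (Linear focal price).** *The horizon is infinite and $\|P_t\|=O(t)$. The scalar shocks $(e_t)_{t\in\mathbb Z}$ are i.i.d. with mean zero and variance one. Shocks dated $t\le0$ and the square-integrable values $P_{q0},X_{iq0},Y_{i0}$ are part of $\zeta_0$. The focal price satisfies*

$$\Delta P_{qt}=\sum_{h\ge0}d_he_{t-h}+\chi_t,\qquad\sum_h|d_h|<\infty,$$

*where $\chi$ is a function of $\zeta$, is independent of $(e_t)_{t\in\mathbb Z}$, and is bounded in $L^2$.*

The price response is $\psi_h=d_0+\dots+d_h$. Call an economy *stationary* if $\Delta X_{qt}$ is bounded in $L^2$ and, for each $h\ge0$, the moment $\gamma_h=\mathbb E[e_{t-h}\Delta X_{qt}]$ is the same for all $t\ge1$.

The panel covers dates $0,\dots,T$. A linear estimator that removes region effects can be written in differences:

$$\widehat\beta=\frac{\sum_i\sum_{t=1}^TA_iz_t\,\Delta Y_{it}}{\sum_i\sum_{t=1}^TA_iz_t\,\Delta X_{iqt}},\qquad z_t=\sum_{s\in\mathbb Z}c_{ts}e_s,\quad\sum_s|c_{ts}|<\infty.\tag{7}$$

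First differences use $z_t=\Delta P_{qt}$ and the within estimator uses $z_t=\sum_{j=t}^T(P_{qj}-\bar P_q)$. Both have this form when $\chi=0$. As in MFP, the estimand is the ratio of the expected numerator to the expected denominator.

In a stationary economy the first stage is

$$\pi=\sum_{h\ge0}c_h\gamma_h,\qquad c_h=\sum_{t=1}^Tc_{t,t-h}.$$

I call $c_h$ the *horizon weights* and write $b_h=c_h-c_{h+1}$. The differenced version of the discounted instrument is

$$z_t^\star=\sum_{h\ge0}k_he_{t-h},\qquad k_h=\sum_{j\ge h}\delta^j\psi_j.\tag{8}$$

It uses prices from before the panel begins, but no earlier regional data.

**Theorem 4 (Panels of any length).** *Suppose Assumptions 3 and 4 hold, and let $T\ge1$.*

*(i) If $\pi\ge0$ in every stationary economy, then every finitely supported sequence $(v_h)_{h\ge0}$ satisfies*

$$\mathcal Q(v):=\sum_{j\ge0}\Big(\sum_hv_hb_{h+j}\Big)\Big(\sum_hv_h\delta^h\psi_{h+j}\Big)\ge0.\tag{9}$$

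*(ii) The converse holds if the shocks are Gaussian, $\sum_h\psi_h\lambda^h\neq0$ on the circle $|\lambda|=\sqrt\delta$, and $c_h=O(\delta^{h/2})$.*

*(iii) In every stationary economy, $z^\star$ has first stage $T\,\mathbb E[\omega_{i1}]\ge0$. If Assumption 2 holds and outputs and outcomes are both stationary in the sense above, its estimand is $\sum_iA_i\mathbb E[\omega_{i1}\tau_{i1}]/\sum_iA_i\mathbb E[\omega_{i1}]$.*

*(iv) Let $\psi_h=\rho^h$ with $0<\rho\le1$. For any shock distribution, $\pi\ge0$ in every stationary economy if and only if*

$$c_h=c_0(\delta\rho)^h\ \text{ for all }h\ge0,\qquad c_0\ge0.$$

**Proof:** See Appendix B.

The economies used to prove necessity repeat one project at every date. They are strictly concave and have unique optimal plans.

**Corollary 2 (Standard specifications).** *In the setting of Theorem 4(iv), let $\chi=0$ and let each $z_t$ be a linear combination of finitely many price changes and shocks. Then either $\pi=0$ in every stationary economy, or $\pi$ takes both signs among repeated-project economies.*

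**Proof:** See Appendix B.

The corollary covers the within estimator, differences of any length, and ratios of local projections over finitely many horizons.

**Example.** Let the price be a random walk. Each animal kept at $t$ becomes $g$ animals at $t+1$, and holding costs are quadratic. Optimal sales are $X_{qt}=(\delta g-1)(gP_{q,t-1}-P_{qt})$. Direct calculation gives the following first stages.

| Specification | First stage | Negative when |
|---|---|---|
| First differences | $T(1-\delta g)$ | $g>1/\delta$ |
| Within | $\frac T6(\delta g-1)\{g(T-1)-(T+2)\}$ | $g$ is strictly between $1/\delta$ and $\frac{T+2}{T-1}$ |
| Discounted, $z^\star$ | $T(\delta g-1)^2/(1-\delta)$ | never |

With $T=22$, $\delta=0.95$ and $g=1.1$, both standard specifications give this region a negative weight.

Time effects replace $A_i$ with $A_i-\bar A$. With two equally exposed producers and one unexposed region that does not respond to prices, this leaves the estimand unchanged. The failure therefore carries over to TWFE. More generally, demeaning exposures gives negative weight to responding regions with $A_i<\bar A$, even with a monotone instrument. Subtracting the mean of regions that do not respond to the shocks avoids this separate problem.

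### 3.4 Sensitivity Analysis

By Theorem 4(iv), no nonzero horizon weights work for two different discount factors. Exact monotonicity thus requires knowledge of $\delta$. Small errors have small consequences when technology limits the response of output.

Suppose that, for some $\kappa>0$, every admissible plan $\tilde a$ with output $\widetilde X$ satisfies

$$\Pi(a)-\Pi(\tilde a)\ge\frac1{2\kappa}\sum_t\delta^t\,\mathbb E\big(\widetilde X_{qt}-X_{qt}\big)^2.\tag{10}$$

For a static linear supply curve, $\kappa$ is the slope. Let $n_b^2=\sum_h\delta^{-h}b_h^2$ and $n_\psi^2=\sum_h\delta^h\psi_h^2$, and suppose both are positive and finite. Define the angle $\theta$ by $\cos\theta=\sum_hb_h\psi_h/(n_bn_\psi)$. It is zero for $z^\star$.

**Proposition 1.** *Under Assumptions 3 and 4, every stationary economy that satisfies (10) has*

$$-\tfrac\kappa2\,n_bn_\psi(1-\cos\theta)\ \le\ \pi\ \le\ \tfrac\kappa2\,n_bn_\psi(1+\cos\theta).$$

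**Proof:** See Appendix B.

Negative first stages are of second order in $\theta$. Take a random walk with $\delta=0.9$. If the researcher builds the instrument with $0.85$, the lower bound is about 3 percent of the upper bound in magnitude. With first differences it is about 52 percent.

## 4 Estimation

I now drop stationarity. Normalize $\sum_iA_i=1$ and define

$$\Omega_T=\frac1T\sum_i\sum_{s=1}^TA_i\,\mathbb E_{s-1}[\omega_{is}],\qquad\beta_T=\frac1{T\,\Omega_T}\sum_i\sum_{s=1}^TA_i\,\mathbb E_{s-1}[\omega_{is}\tau_{is}].$$

By Theorem 2, $\beta_T$ is a convex average of causal effects. Each effect is evaluated at the history that preceded its shock.

**Theorem 5 (Consistency).** *Suppose Assumptions 2–4 hold and the fourth moments of $e_t$, $\Delta X_{iqt}$ and $\Delta Y_{it}$ are at most $C^4$. Use $z^\star$ in (7). After division by $T$, the denominator and numerator differ from $\Omega_T$ and $\Omega_T\beta_T$, respectively, by at most*

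$$\frac{C^2}{\sqrt T}\sum_{h\ge0}|k_h|\big(2h+\sqrt{2h+1}\big)$$

*in $L^2$. If $1/\Omega_T=O_p(1)$, then $\widehat\beta-\beta_T=O_p(T^{-1/2})$.*

**Proof:** See Appendix C.

The series converges because $k_h=O(\delta^h)$. The bound does not depend on $N$ or on dependence across regions, and it allows a unit root in the price.

## 5 Conclusion

When producers look ahead, the transformation applied to the price determines whether optimization signs the first stage. For linear instruments and Gaussian prices over a finite horizon, one need only check single projects. For stationary economies facing an AR(1) price with $0<\rho\le1$, the horizon weights must decay at the rate $\delta\rho$.

Researchers who study commodities with dynamic supply can (i) report the estimate based on (8) for a range of discount factors, (ii) check whether the focal shock forecasts other prices, and (iii) aggregate regions that share a labor market. A specification that fails the tests above may still have positive weights in a given application, but that claim needs an argument about technology.

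Several questions remain open. I treat the price process and the discount factor as known, and I give a convergence rate but no confidence interval. Nonlinear instruments are not fully characterized. The model also excludes income effects and credit constraints that depend on revenue, and it does not separate own-sector effects from the displacement of other sectors.

## Appendix A: The Dynamic Law of Supply

### A.1 Two lemmas

Write the optimal plan as a function $a(e,\zeta)$. The region could always apply this rule to a fictitious sequence of shocks.

**Lemma 1.** *Let $\xi$ be independent of $(e,\zeta)$. Let each $\tilde e_t$ be measurable with respect to $\mathcal F_t\vee\sigma(\xi)$, and let $(\tilde e,\zeta)$ have the same law as $(e,\zeta)$. If $\widetilde X$ is the output under $\tilde a=a(\tilde e,\zeta)$, then*

$$\mathbb E\sum_t\delta^tP_t'(X_t-\widetilde X_t)\ge0.\tag{11}$$

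*The left side is the average over $\xi$ of $\Pi(a)-\Pi(\tilde a)$. If it is zero, then $\tilde a$ is optimal for almost every $\xi$.*

*Proof.* For fixed $\xi$, $\tilde a$ is a plan. The pairs $(\tilde a,\zeta)$ and $(a,\zeta)$ have the same law. Hence $U(\tilde a,\zeta)$ is integrable with the same mean as $U(a,\zeta)$, and $\|\widetilde X_t\|=\|X_t\|$. By Fubini's theorem and Jensen's inequality, $\tilde a$ is admissible for almost every $\xi$. For those $\xi$, $\Pi(a)-\Pi(\tilde a)\ge0$. Averaging over $\xi$ cancels the terms in $U$ and gives all the claims. ∎

**Lemma 2.** *Let $n\le H$ be finite, and let $\epsilon=(e_1',\dots,e_n')'$ be standard normal. Suppose $P_t=\mu_t+\sum_{s\le n}\Psi_{ts}e_s$, where the $\Psi_{ts}$ are constant and $\mu_t$ depends only on $\zeta$ and shocks after date $n$. Put $G_{ts}=\mathbb E[X_te_s']$ and define $M$ by (3) for $u,s\le n$. Then $\widehat M$ is symmetric and positive semidefinite.*

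*Proof.* The sums in (3) converge by admissibility. Let $B$ be block lower triangular with $B+B'\succeq0$, and put $R=\exp(-rB)$ for $r>0$. Then $R$ is block lower triangular. It is a contraction, because $\frac{d}{dr}|Rx|^2=-(Rx)'(B+B')Rx\le0$.

Take an independent standard normal vector $\xi$. Replace $\epsilon$ by

$$\tilde\epsilon=R\epsilon+(I-RR')^{1/2}\xi,$$

and leave later shocks unchanged. The hypotheses of Lemma 1 hold.

The vector $\epsilon-R'\tilde\epsilon$ has mean zero and is uncorrelated with $\tilde\epsilon$. By joint normality it is independent of $\tilde\epsilon$, $\zeta$ and the later shocks together. Therefore

$$\mathbb E[\widetilde X_t\epsilon']=\mathbb E[\widetilde X_t\tilde\epsilon']R=\mathbb E[X_t\epsilon']R.$$

Also $\mathbb E[\mu_t'\widetilde X_t]=\mathbb E[\mu_t'X_t]$. So (11) reads $\operatorname{tr}(M(I-R))\ge0$. Dividing by $r$ and letting $r\to0$ gives

$$\operatorname{tr}(MB)=\sum_{u\le s}\operatorname{tr}(M_{us}B_{su})\ge0.$$

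First take $B$ block diagonal and antisymmetric. Both $B$ and $-B$ are allowed, so each $M_{ss}$ is symmetric. Next, for any vector $x$, take $B_{su}=x_sx_u'$ for $s>u$ and $B_{ss}=\frac12x_sx_s'$. Then $B+B'=xx'$ and $\operatorname{tr}(MB)=\frac12x'\widehat Mx$. ∎

### A.2 Proof of Theorem 1

*(a) implies (b).* Apply Lemma 2 with $n=H$.

*(c) implies (b).* A collection of projects is an economy, and (b) is preserved under limits.

*(b) implies (a).* The matrix $J=M-\widehat M$ is strictly block lower triangular. Consider the technology with $a_t\in\mathbb R^S$ and

$$X=Ga,\qquad U=-\mu'DGa-\tfrac12a'\widehat Ma.$$

Its objective is $\mathbb E[e'Ma-\frac12a'\widehat Ma]$. For an admissible plan, $Ma=\Psi'DX$ is square integrable. So is $\widehat Ma$, because $a'\widehat Ma$ is integrable and $\widehat M\succeq0$. Hence $Ja$ is square integrable. Since $(Ja)_u$ is $\mathcal F_{u-1}$-measurable, $\mathbb E[e'Ja]=0$. It follows that

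$$\Pi(a)=\tfrac12\mathbb E[e'\widehat Me]-\tfrac12\mathbb E[(a-e)'\widehat M(a-e)].$$

The plan $a=e$ is optimal, and its impulse response matrix is $G$.

*(b) implies (c).* Replacing $G$ by $G+r\Psi$ adds the positive definite matrix $r\Psi'D\Psi$ to $\widehat M$. Letting $r\downarrow0$, it suffices to represent $G$ exactly when $\widehat M$ is positive definite.

The Cholesky factorization in reverse order gives $\widehat M=L'L$, with $L$ lower triangular and invertible. Put $V=GL^{-1}$, which is block lower triangular. Then

$$V'D\Psi=(L')^{-1}M'=L+(L')^{-1}J'.\tag{12}$$

The last term is strictly block upper triangular.

Let $v^j$ be column $j$ of $V$, and let $u$ be the date of the block containing $j$. Then $(u,v^j)$ is a project. By (2) and (12), its optimal scale is $(Le)_j$ plus a constant, because the last term of (12) loads only on shocks after $u$. The $SH$ projects together produce $VLe=Ge$ plus a constant. ∎

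## Appendix B: Other Proofs

### B.1 Proof of Theorem 2

Fix $i$ and $s$, and let $\mathcal G=\mathcal F_s\vee\sigma(e_s^*)$. The *swap* that exchanges $e_s$ and $e_s^*$ preserves the probability measure, the $\sigma$-field $\mathcal G$ and the sum inside the definition of $\omega_{is}$. So we may choose a version of $\omega_{is}$ that is invariant under the swap.

Let $\mathcal B\in\mathcal G$ be an invariant event. Define $\tilde e=e^{(s)}$ on $\mathcal B$ and $\tilde e=e$ elsewhere. Swapping only on $\mathcal B$ also preserves the measure, so $(\tilde e,\zeta)$ has the law of $(e,\zeta)$. Lemma 1 with $\xi=e_s^*$ gives

$$0\le\mathbb E\Big[1_{\mathcal B}\sum_t\delta^tP_t'\big(X_t-X_t^{(s)}\big)\Big]=\tfrac12\mathbb E\Big[1_{\mathcal B}\sum_t\delta^t\big(P_t-P_t^{(s)}\big)'\big(X_t-X_t^{(s)}\big)\Big]=\delta^s\,\mathbb E[1_{\mathcal B}\,\omega_{is}].\tag{13}$$

The first equality averages the expression with its swapped version. The second uses Assumption 3.

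Taking $\mathcal B=\{\omega_{is}<0\}$ shows that $\omega_{is}\ge0$ almost surely.

Now take $\mathcal B=\{\omega_{is}=0\}$. Then (13) is zero, so $\tilde a$ is optimal for almost every $e_s^*$. By Assumption 2, $Y^{(s)}_{it}=Y_{it}$ for all $t$, almost surely on $\mathcal B$. Hence $\nu_{is}=0$ on $\mathcal B$, and $\nu_{is}=\omega_{is}\tau_{is}$ almost surely.

Finally, let $H<\infty$. By (4) and the swap,

$$\sum_t\mathbb E[w^\star_tX_{iqt}]=\sum_s\sum_{t\ge s}\delta^{t-s}\,\mathbb E\big[(P_{qt}-P_{qt}^{(s)})X_{iqt}\big]=\sum_s\mathbb E[\omega_{is}].$$

The same calculation with $Y_{it}$ gives $\sum_s\mathbb E[\nu_{is}]$. ∎

### B.2 Proof of Theorem 3

By (2), the first stage of a project is $\mathbb E[I\,v'w]$, which is the covariance in (5). So (5) is necessary.

In any economy the first stage is $\mathbb E[e'W'X]=\operatorname{tr}(W'G)$, which is linear and continuous in $G$. Under (5) it is nonnegative on the response matrix of each project. By Theorem 1(c), it is then nonnegative in every economy. ∎

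### B.3 Proof of Corollary 1

Let $\Gamma_{tu}=\operatorname{Cov}(w_t,P_u)$. For a project $(u,v)$, put $y=\sum_{t\ge u}(\delta\Phi')^{t-u}v_t$. Then $\mathbb E_u[v'DP]$ equals $\delta^uy'P_u$ plus a constant. The covariance in (5) is therefore $\delta^u$ times

$$y'\Gamma_{uu}y+\sum_{t>u}v_t'\big\{\Gamma_{tu}-(\delta\Phi)^{t-u}\Gamma_{uu}\big\}y.$$

The vectors $y$ and $(v_t)_{t>u}$ can be chosen freely. So this expression is always nonnegative if and only if $y'\Gamma_{uu}y\ge0$ for all $y$ and every term in braces vanishes.

The terms in braces vanish for all $t>u$ exactly when each $w_{t+1}-\delta\Phi w_t$ is uncorrelated with $P_1,\dots,P_t$. This difference is linear in $e$, and those prices span $e_1,\dots,e_t$ up to constants. Hence the condition is (6). ∎

### B.4 Proof of Theorem 4

In a stationary economy let $G_h=\gamma_0+\dots+\gamma_h$. Then $G_h=\mathbb E[e_sX_{q,s+h}]$ for $s\ge1$, and $G_h=O(h+1)$.

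*Part (i).* Fix $v$. At each date $u\ge1$ the region chooses $I_u$ at cost $\delta^uI_u^2/2$. Its output is $X_{qt}=\sum_hv_hI_{t-h}$, and it produces nothing else. The objective separates across dates, and the unique optimum is

$$I_u=\mathbb E_u\sum_h\delta^hv_hP_{q,u+h}.$$

This plan is admissible and $\Delta I_u$ is bounded in $L^2$. Define the inherited scale $I_0$ by the same formula.

Let $L_j=\sum_h\delta^hv_h\psi_{h+j}$ for $j\ge0$, and $L_j=0$ for $j<0$. For $u\ge1$ and all $s$,

$$\mathbb E[e_s\Delta I_u]=L_{u-s}-L_{u-s-1}.\tag{14}$$

Indeed, the left side is zero for $s>u$, is $L_0$ for $s=u$, and is $\sum_h\delta^hv_hd_{u+h-s}$ for $s<u$. Choose the earlier inherited scales so that $\Delta I_u=\sum_j(L_j-L_{j-1})e_{u-j}$ for $u\le0$. They are functions of $\zeta_0$, and (14) now holds for every $u$.

The economy is therefore stationary, with bounded responses $G_n=\sum_hv_hL_{n-h}$. Summation by parts gives $\pi=\sum_nb_nG_n=\mathcal Q(v)$.

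*Part (ii).* Take any stationary economy. Since $c_h=O(\delta^{h/2})$, summation by parts gives $\pi=\sum_hb_hG_h$. Put

$$\bar\psi_h=\delta^{h/2}\psi_h,\qquad\bar G_h=\delta^{h/2}G_h,\qquad\bar b_h=\delta^{-h/2}b_h.$$

The first two sequences are absolutely summable and the third is bounded. Identify sequences with their power series in $\lambda$.

Apply Lemma 2 to the first $n$ shocks. For $u\le s$,

$$M_{us}=\delta^{(u+s)/2}m_{s-u},\qquad m_j=\sum_{h\ge0}\bar\psi_{h+j}\bar G_h.$$

So the Toeplitz matrices $(m_{|s-u|})$ of every order are positive semidefinite. Since $(m_j)$ is absolutely summable, $f(\lambda)=\sum_{j\in\mathbb Z}m_{|j|}\lambda^j$ is nonnegative on $|\lambda|=1$.

Replacing $G$ by $G+r\psi$ adds $r|\bar\psi(\lambda)|^2>0$ to $f$ and changes $\sum_hb_hG_h$ by $O(r)$. It is therefore enough to prove $\sum_hb_hG_h\ge0$ when $f>0$.

By the Wiener–Lévy theorem, a positive function with an absolutely convergent Fourier series has a logarithm with the same property. Write $\log f=\sum_jl_{|j|}\lambda^j$ and put $\bar L(\lambda)=\exp(l_0/2+\sum_{j\ge1}l_j\lambda^j)$. Then $f(\lambda)=\bar L(\lambda)\bar L(1/\lambda)$. Both $\bar L$ and $1/\bar L$ are power series with real, absolutely summable coefficients, and so is $\bar v=\bar G/\bar L$.

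The difference $\bar\psi(\lambda)\bar G(1/\lambda)-f(\lambda)$ contains only negative powers of $\lambda$. Dividing it by $\bar L(1/\lambda)$ shows that the same is true of $\bar\psi(\lambda)\bar v(1/\lambda)-\bar L(\lambda)$. Hence $\bar L_j=\sum_h\bar v_h\bar\psi_{h+j}$ for $j\ge0$. Since $\bar G=\bar v\bar L$,

$$\sum_nb_nG_n=\sum_n\bar b_n\bar G_n=\sum_{j\ge0}\Big(\sum_h\bar v_h\bar b_{h+j}\Big)\Big(\sum_h\bar v_h\bar\psi_{h+j}\Big).$$

The right side is a continuous quadratic form in $\bar v\in\ell^1$. For finitely supported $\bar v$ it equals $\mathcal Q(v)$ with $v_h=\delta^{-h/2}\bar v_h$. By (9) and truncation, it is nonnegative.

*Part (iii).* Here $c_h=Tk_h$, so $\pi=T\sum_h\delta^h\psi_hG_h$. Because $P_{q,1+h}-P^{(1)}_{q,1+h}=\psi_h(e_1-e_1^*)$, the swap gives

$$\mathbb E[\omega_{i1}]=\sum_h\delta^h\psi_h\,\mathbb E[(e_1-e_1^*)X_{iq,1+h}]=\sum_h\delta^h\psi_hG_h.\tag{15}$$

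In the same way, the reduced form is $T\,\mathbb E[\nu_{i1}]$. Now apply Theorem 2.

*Part (iv).* Here $k_h=(\delta\rho)^h/(1-\delta\rho)$. Since $\pi$ depends on the instrument only through $(c_h)$, sufficiency follows from (iii).

For necessity, let $B_h=\sum_j\rho^jb_{h+j}$. Then

$$\mathcal Q(v)=\Big(\sum_hv_hB_h\Big)\Big(\sum_hv_h(\delta\rho)^h\Big).$$

If the product of two linear forms is never negative and the second form is nonzero, the first is a nonnegative multiple of the second. So (9) gives $B_h=\alpha(\delta\rho)^h$ with $\alpha\ge0$. Then

$$b_h=B_h-\rho B_{h+1}=\alpha(1-\delta\rho^2)(\delta\rho)^h,$$

and $c_h=\sum_{j\ge h}b_j$ has the stated form. ∎

### B.5 Proof of Corollary 2

Here $d_h=(\rho-1)\rho^{h-1}$ for $h\ge1$. For the instruments described, there is thus a constant $\alpha$ such that $c_h=\alpha\rho^h$ for all large $h$.

Suppose $\pi$ does not take both signs among repeated-project economies. Then (9) holds for $z$ or for $-z$, and the proof of Theorem 4(iv) gives $c_h=c_0(\delta\rho)^h$. Since $0<\delta<1$, the two expressions agree for large $h$ only if $c_0=0$. In that case all horizon weights vanish. ∎

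### B.6 Proof of Proposition 1

Apply (10) to the plan $a(e^{(1)},\zeta)$ and average over $e_1^*$. By Lemma 1, (13) and (15),

$$\sum_h\delta^h\psi_hG_h\ge\frac1{2\kappa}\sum_h\delta^h\,\mathbb E\big(X_{q,1+h}-X_{q,1+h}^{(1)}\big)^2\ge\frac1\kappa\sum_h\delta^hG_h^2.$$

The last step is the Cauchy–Schwarz inequality, using $\mathbb E[(e_1-e_1^*)(X_{q,1+h}-X^{(1)}_{q,1+h})]=2G_h$ and $\mathbb E(e_1-e_1^*)^2=2$.

In the notation of B.4, this says that $\bar G$ lies in the $\ell^2$ ball with center $\kappa\bar\psi/2$ and radius $\kappa n_\psi/2$. Since $n_b<\infty$, we have $c_h=O(\delta^{h/2})$, and so $\pi=\sum_h\bar b_h\bar G_h$. The stated bounds are the extremes of this linear function over the ball. ∎

## Appendix C: Asymptotics

### Proof of Theorem 5

Let $x_t=\sum_iA_iX_{iqt}$. By the inequalities of Minkowski and Cauchy–Schwarz, $\|e_s\Delta x_t\|\le C^2$ for all $s$ and all $t\ge1$.

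For $s\ge1$, the swap leaves $\mathcal F_{s-1}$ unchanged, and $\mathbb E_{s-1}[e_sx_{s-1}]=0$. Therefore

$$\sum_iA_i\,\mathbb E_{s-1}[\omega_{is}]=\sum_h\delta^h\psi_h\,\mathbb E_{s-1}[e_sx_{s+h}]=\sum_hk_h\,\mathbb E_{s-1}[e_s\Delta x_{s+h}].$$

The sample denominator is

$$\sum_{t=1}^Tz_t^\star\Delta x_t=\sum_hk_h\sum_{s=1-h}^{T-h}e_s\Delta x_{s+h}.$$

Fix $h$. Changing the inner range to $s=1,\dots,T$ adds or removes at most $2h$ terms, whose total norm is at most $2hC^2$.

Next let $r_s=e_s\Delta x_{s+h}-\mathbb E_{s-1}[e_s\Delta x_{s+h}]$. This variable is $\mathcal F_{s+h}$-measurable, has norm at most $C^2$, and satisfies $\mathbb E_{s-1}r_s=0$. So $r_s$ and $r_u$ are uncorrelated when $|s-u|>h$, and

$$\Big\|\sum_{s=1}^Tr_s\Big\|\le C^2\sqrt{(2h+1)T}.$$

Add the two bounds, multiply by $|k_h|$, sum over $h$ and divide by $T$. This proves the bound for the denominator. The same argument applies to the numerator, with $\nu_{is}=\omega_{is}\tau_{is}$ in place of $\omega_{is}$.

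Finally, $\|\Omega_T\beta_T\|\le C^2\sum_h|k_h|$. If $1/\Omega_T=O_p(1)$, then $\beta_T=O_p(1)$ and

$$\widehat\beta=\frac{\Omega_T\beta_T+O_p(T^{-1/2})}{\Omega_T+O_p(T^{-1/2})}=\beta_T+O_p(T^{-1/2}).\qquad∎$$
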